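# Surface-order fluctuations of stationary point processes and random fields under mixing conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniform deviations of estimators computed from one spatial observation are usually studied under mixing conditions. For sequences, summable uniform mixing implies that such deviations concentrate around their mean as they do for independent data. We show that in dimension $d\ge3$ not even finite dependence has this consequence. We construct a stationary, hard-core, finitely dependent point process on $\mathbb R^d$ with the following property. In every large cube of side $n$, the supremum of an empirical process over a finite class of local events, depending on $n$, has variance of order $n^{2d-2}$. Under independence the variance would be at most $n^d$. The order $n^{2d-2}$ is the largest that finite dependence allows. We also construct a stationary, finitely dependent binary field on $\mathbb Z^d$, $d\geq3$, with Lipschitz functions of variance $n^{2d-2-o(1)}$ along a subsequence. Every finitary coding of this field from independent variables has infinite expected coding volume. The examples are not claimed to be finite-range Gibbs models.

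**Keywords:** stationary point process, mixing random fields, uniform deviation, concentration inequalities, finite dependence, finitary coding.

## 1 Introduction

Morsli [17] studies a kernel estimator of the interaction function of a stationary Gibbs point process observed in one growing window; see [3] for a later series estimator. The stochastic error is a supremum of sums over the cells of the window. It is bounded by covering the index set and applying, at each point of the cover, an inequality of El Machkouri [10] or Dedecker [9] for sums of mixing random fields. Dobrushin's uniqueness condition serves to verify the mixing conditions, numbered (4.8)–(4.10) in [17].

For independent data one usually treats such a supremum in one piece, by the inequalities of Efron–Stein, McDiarmid or Talagrand [6]. In dimension one this remains possible under uniform mixing. Rio [18] and Samson [19] proved concentration inequalities under the sequence versions of conditions (4.9) and (4.8), respectively. In higher dimension, concentration is known under Dobrushin's condition itself (Külske [15]) and under bounds on couplings (Chazottes et al. [7]). Recent work on uniform convergence over general classes also assumes conditions of Dobrushin type [8, 23]. It is natural to ask whether mixing alone would suffice.

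The strongest mixing condition is finite dependence, under which all mixing coefficients vanish beyond a fixed distance. Sums then behave as under independence (Janson [14]; see [5] for much weaker conditions). For general functions with bounded differences, the inequality of Zhang, Liu, Wang and Wang [22] has variance proxy of order $n^3$ on the $n\times n$ grid, against $n^2$ under independence.

We determine the worst case for $d\ge3$. Fluctuations can be as large as the surface $n^{d-1}$ of the window, and no larger (Theorems 1 and 3). The lower bound holds for the supremum of an empirical process of one stationary point process, in every large window. Up to a factor $n^{o(1)}$ and along a subsequence, it also holds for one stationary binary field whose conditional probabilities are bounded away from 0 and 1 (Theorem 2). In the plane we show that the independent order holds up to logarithmic factors, and we do not know whether these are needed.

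The binary field also bears on a question in ergodic theory. Spinka [20] proved that stationary finitely dependent fields are finitary factors of independent fields. We show that for $d\ge3$ the coding radius may be forced to have no moment of order larger than one (Corollary 1).

These results concern concentration around the mean. They do not contradict rates of consistency such as those of [17], and they leave open what happens when a finite-range Gibbs property is added to mixing.

The construction hides information in a region in such a way that two separated observers can never both detect it, while erasing it requires modifying a surface. Several ingredients are borrowed. The duality between codes and limited independence is classical [2]. Laying out a low-density parity-check code along wires in a lattice is in the spirit of [4, 16]. We use the colouring of Holroyd and Liggett [13], extended to graphs of bounded degree as in [1, 21]. Error correction on a hierarchy of scales follows the general plan of Gács [11].

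Section 2 gives notation and two lemmas, and Section 3 describes the encoding. The main results are stated in Section 4 and proved in Section 5. The Appendix lists the results that we quote.

## 2 Notation and basic tools

Throughout, $d\ge2$ and $\mathbb G$ is $\mathbb Z^d$ or $\mathbb R^d$ with the supremum norm $|\cdot|$. We write $\rho(A,B)$ for the distance between two sets, $A^{+t}$ for the closed $t$-neighbourhood of $A$, and $\Gamma_n=\{0,\dots,n-1\}^d$. The Hamming distance is denoted by $\operatorname{dist}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$.

A random field or marked random set is *$R$-dependent* if its restrictions to $A$ and $B$ are independent whenever $\rho(A,B)>R$. It is *finitely dependent* if this holds for some $R$. A function of $(X_i)_{i\in\Gamma_n}$ is *1-Lipschitz* if it is measurable and changes by at most 1 when one coordinate is changed. We put
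$$v_X(n)=\sup\{\operatorname{Var}F\big((X_i)_{i\in\Gamma_n}\big):F\text{ is 1-Lipschitz}\}.$$
For an independent field, $v_X(n)\le n^d/4$ by (A3).

A *line* of $\Gamma_\ell$ is a set of $\ell$ sites obtained by fixing all coordinates but one. Connectedness refers to nearest neighbours. We put $k=\ell^{d-1}$ and index the coordinates of $\mathbb F_2^k$ by $I=\{0,\dots,\ell-1\}^{d-1}$.

**Lemma 1.** *There is an integer $b=b(d)$ such that, for all large $\ell$, there are a linear code $H\subset\mathbb F_2^k$ of dimension at least $k/4$ and sets $T_a\subset\Gamma_\ell$, $a\in I$, called wires, with the following properties.*

1. *Each wire is connected and is the union of a list of lines that includes all $d$ directions. Each line occurs in at most $b$ lists.*
2. *For each nonzero $h\in H$, the set $T(h)=\bigcup_{a:h_a=1}T_a$ is connected and has more than $0.9\,\ell^d$ sites.*

In particular, a site lies in at most $db$ wires, and a cube of side $w$ meets at most $db\,w^{d-1}$ wires.

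A subset of $\mathbb G$ is *$r$-separated* if its points are at mutual distance at least $r$. It is an *$r$-net* if, in addition, every point of $\mathbb G$ is within distance $2r$ of it.

**Lemma 2.** *There is an integer $K=K(d)$ such that, for every $r\in\{1,2,4,\dots\}$, there is a stationary $Kr$-dependent random $r$-net in $\mathbb G$.*

## 3 The model and its encoding

Put $K'=K+12$ and fix a power of two $M\ge4dK'$. The set of *tracks* and the set of *marks* are
$$\mathcal T=\{1,\dots,(4M)^d\}\times\{1,\dots,db\},\qquad E=\mathbb F_2^{\mathcal T}.$$
They depend only on $d$.

Let $r$ and $\ell$ be powers of two, with $\ell$ large, and set
$$L=8r\ell,\qquad r'=L/M.$$
We shall encode a marked $r'$-separated set in the marks of an $r$-net.

Divide $\Gamma_\ell$ into $(4M)^d$ equal subcubes. For $x\in T_a$, let $\tau(a,x)\in\mathcal T$ record the subcube containing $x$ and the rank of $a$ among the wires through $x$. The *cells* of a centre $y\in\mathbb G$ are the disjoint cubes
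$$Q(y,x)=y+8rx+[0,4r]^d,\qquad x\in\Gamma_\ell .$$
Every cell meets every $r$-net. For $\sigma:\mathbb G\to E$ with locally finite support, define $s(y,\sigma)\in\mathbb F_2^k$ by
$$s_a(y,\sigma)=\sum_{x\in T_a}\ \sum_{z\in Q(y,x)}\sigma_{\tau(a,x)}(z).$$
We say that wire $a$ of $y$ *uses* the bits in this sum. Distinct wires of one centre use distinct bits. Since a track determines a subcube,
$$\text{two centres that use a common bit are at distance less than }r'/4.\tag{3.1}$$

Fix $\gamma>0$ such that Hamming balls of radius $3\gamma k$ in $\mathbb F_2^k$ have at most $2^{k/8}$ elements. Since $|H^\perp|\le2^{3k/4}$, a uniform vector $S\in\mathbb F_2^k$ and any coset $U$ of $H^\perp$ satisfy
$$\mathbb P(\operatorname{dist}(S,U)\le3\gamma k)\le2^{-k/8}.\tag{3.2}$$
For large $\ell$ we can therefore choose, one after another, cosets $U_\kappa=u_\kappa+H^\perp$, $\kappa\in E$, at mutual distance greater than $3\gamma k$.

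Let $N'$ be a random $r'$-separated set with marks $\sigma':N'\to E$. Let $N$ be an independent $r$-net given by Lemma 2. Given $(N,N',\sigma')$, assign independent uniform marks $\sigma(z)\in E$ to the points of $N$, conditioned on
$$s(y,\sigma)\in U_{\sigma'(y)}\qquad\text{for every }y\in N'.\tag{3.3}$$
Marks are always extended by zero outside the marked set. By (3.1), the conditions (3.3) involve disjoint finite sets of bits. Each has positive probability, because $s(y,\sigma)$ is uniform before conditioning. So the conditional law is well defined, and we call $(N,\sigma)$ the *encoding* of $(N',\sigma')$.

The encoding of a stationary input is stationary. It can be generated by a rule of radius $L$ from $(N,N',\sigma')$ and independent auxiliary variables attached to the points.

The next proposition is the key step. The input may be dependent over distances of order $r'$, but the output is dependent only over distances of order $r$.

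**Proposition 1.** *Suppose that $(N',\sigma')$ is $K'r'$-dependent. Let $A$ and $B$ be bounded Borel sets.*

1. *Given $N$, the law of $\sigma$ on $A$ depends only on $N\cap A^{+4r}$. If $\rho(A,B)>12r$, the restrictions of $\sigma$ to $A$ and $B$ are independent given $N$.*
2. *The encoding $(N,\sigma)$ is $K'r$-dependent.*
3. *If $A$ has diameter less than $L/2$, then, given $N$, the marks on $N\cap A$ are independent and uniform.*

## 4 Fluctuations of uniform deviations

For a stationary point process $\mathbf X$ on $\mathbb R^d$, consider the local patterns
$$X_i=(\mathbf X-i)\cap[-4,4]^d,\qquad i\in\mathbb Z^d,$$
and let $P$ be their common law. The uniform deviation over a class $\mathcal A$ of events is
$$Z_n(\mathcal A)=\sup_{A\in\mathcal A}\Big|\sum_{i\in\Gamma_n}\big(\mathbb 1(X_i\in A)-P(A)\big)\Big|.$$
It is a 1-Lipschitz function of $(X_i)_{i\in\Gamma_n}$.

**Theorem 1.** *Let $d\ge3$. There is a stationary, finitely dependent point process $\mathbf X$ on $\mathbb R^d$, with points at mutual distance at least $1/8$, such that for every large $n$ some finite class $\mathcal A_n$ satisfies*
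$$\mathbb P\big(Z_n(\mathcal A_n)\ge n^d-1\big)\ge c,\qquad \mathbb P\big(Z_n(\mathcal A_n)\le n^d-cn^{d-1}\big)\ge c .$$
*In particular, $\operatorname{Var}Z_n(\mathcal A_n)\ge c\,n^{2d-2}$.*

### 4.1 Binary random fields

The process of Theorem 1 stores infinitely many bits in the distances between its points. The phenomenon persists with one bit per site.

**Theorem 2.** *Let $d\ge3$. There are $\varepsilon>0$ and a stationary, finitely dependent field $X\in\{0,1\}^{\mathbb Z^d}$ such that*
$$\varepsilon\le\mathbb P(X_0=1\mid X_i,\ i\ne0)\le1-\varepsilon\quad\text{a.s.}$$
*and*
$$\lim_{n\to\infty}\frac{v_X(n)}{n^d}=\infty,\qquad\limsup_{n\to\infty}\frac{\log v_X(n)}{\log n}=2d-2 .$$

A *finitary coding* represents $X$ as a shift-equivariant function of an i.i.d. field $W$, with an almost surely finite *coding radius* $R$. This means that, for every $w$, both $\mathbb 1(R\le w)$ and $X_0\mathbb 1(R\le w)$ are functions of $(W_i)_{|i|\le w}$.

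**Corollary 1.** *Every finitary coding of the field constructed for Theorem 2 satisfies $\mathbb E R^p=\infty$ for all $p>1$. In particular, its expected coding volume $\mathbb E(2R+1)^d$ is infinite.*

### 4.2 Rates of concentration for uniformly mixing random fields

The next result does not require stationarity. Consider a field with values in a standard Borel space such that, for some nonincreasing function $\varphi$ and all finite $A,B\subset\mathbb Z^d$,
$$\|\mathcal L(X_A\mid X_B)-\mathcal L(X_A)\|_{TV}\le|A|\,\varphi(\rho(A,B))\quad\text{a.s.}\tag{4.1}$$

**Theorem 3.** *Let $n\ge2$, and put $a_n=n^{d-1}$ if $d\ge3$ and $a_n=n\log n$ if $d=2$. If $X$ is $m$-dependent, every 1-Lipschitz function $F$ of $(X_i)_{i\in\Gamma_n}$ satisfies*
$$\mathbb P(|F-\mathbb EF|>t)\le2\exp\Big(-\frac{c\,t^2}{(m+1)^2a_n^2}\Big),\qquad t>0.$$
*If instead (4.1) holds with exponentially decreasing $\varphi$, the same bound holds with $\log n$ in place of $m+1$ and with $c=c(d,\varphi)$.*

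For $d\ge3$, Theorems 1 and 3 show that $n^{2d-2}$ is the exact worst-case order of $v_X(n)$ for a finitely dependent field, stationary or not.

## 5 Proofs

### 5.1 Proof of Lemma 1

Take $H$, $\delta$ and $w_0$ from (A1). Join two elements of $I$ when they occur in a common parity check. This *check graph* has degree at most $w_0^2$. Its edges are therefore covered by $2w_0^2$ matchings, which we regard as permutations of $I$.

We add a bounded number $D$ of permutations such that the images of every set of at least $\delta k$ elements together cover more than $0.9k$ elements. Independent uniform permutations fail to do so with probability at most $4^k\,0.9^{\delta kD}$, which is less than 1 for a suitable $D$.

Identify $\Gamma_\ell$ with $I\times\{0,\dots,\ell-1\}$ and call the last direction vertical. For each permutation $\pi$ in our family, we connect the vertical lines over $a$ and $\pi(a)$ as follows.

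First, $\pi$ is a product of $q=2d-3$ permutations, each moving only one prescribed coordinate, and every coordinate is prescribed at least once. To see this, write $I=\{0,\dots,\ell-1\}\times I'$. Join the $I'$-component of $a$ to that of $\pi(a)$, for each $a$, to obtain an $\ell$-regular bipartite multigraph. By König's theorem its edges have a proper colouring with $\ell$ colours. Move the first coordinate to the colour, then move the $I'$-component, and finally correct the first coordinate. The middle step factors by induction.

Under this factorization, $a$ travels to $\pi(a)$ along a connected chain of lines $\lambda_1(a),\dots,\lambda_q(a)$ of $I$. For fixed $u$, a given line equals $\lambda_u(a)$ for at most $\ell$ values of $a$. Colour $I$ greedily with $q\ell$ colours so that elements sharing a line at the same step get different colours. Place the chain of $a$ at the height equal to its colour modulo $\ell$. Each horizontal line of $\Gamma_\ell$ is then used at most $q^2$ times.

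Let $T_a$ be the union, over all $\pi$ in the family, of this chain and of the vertical lines over $a$ and $\pi(a)$. Property 1 follows.

Let $h\in H$ be nonzero, and split its support into connected components of the check graph. Each check meets at most one component. Each component is therefore the support of a codeword, and has at least $\delta k$ elements. The union of its wires is connected, since wires of adjacent indices share a vertical line. This union contains more than $0.9k$ vertical lines. Any two such unions intersect, which proves property 2. ∎

### 5.2 Proof of Lemma 2

Let $\mathbb G=\mathbb Z^d$ and $N_1=\mathbb Z^d$. Given $N_r$, join points at distance less than $2r$. The degree is at most $\Delta=4^d$.

Orient the edges in increasing lexicographic order. Give $x\to x'$ the type $(p,p')$ if, in that order, $x'$ is the $p$-th out-neighbour of $x$ and $x$ is the $p'$-th in-neighbour of $x'$. The edges of one type partition $N_r$ into directed paths, which may be infinite or reduced to a point. Colour all paths of all types independently by (A2). The vector of colours is a proper colouring with $q=4^{\Delta^2}$ colours.

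Fix a type and a finite set $A$. Given $N_r$, the colours in $A$ are independent over the maximal runs of consecutive path vertices inside $A$, and the law on a run depends only on its length. Thus the conditional law of all colours in $A$ depends only on $N_r\cap A^{+2r}$, and it factorizes over sets at distance greater than $2r$. It follows that the coloured net is $(Kr+4r)$-dependent.

Go through the $q$ colours in order, keeping each point that has no neighbour already kept. The resulting set $N_{2r}$ is stationary and $2r$-separated, and every site is within $4r$ of it. Membership in $N_{2r}$ is determined by the coloured net within distance $2rq$. Hence $N_{2r}$ is $(Kr+4r+4rq)$-dependent, and the induction closes with $K=4+4q$.

For $\mathbb G=\mathbb R^d$, take a subsequential weak limit of $2^{-j}N_{2^jr}$. Separation gives tightness and passes to the limit, as does the covering property. The limit is invariant under dyadic translations, and so under all translations by continuity. Its Laplace functional factorizes over continuous test functions whose compact supports are at distance greater than $Kr$. This gives $Kr$-dependence. ∎

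### 5.3 Proof of Proposition 1

Condition on $N$. For $h\in H$, put
$$S(y,h)=N\cap\bigcup_{x\in T(h)}Q(y,x).$$
The character $(-1)^{h\cdot s(y,\sigma)}$ is a product of signs of distinct bits. These bits are located at the points of $S(y,h)$, with at least one at each point.

With respect to uniform marks, conditioning on $s(y,\sigma)\in U_\kappa$ has density $\sum_{h\in H}(-1)^{h\cdot(s(y,\sigma)+u_\kappa)}$. Integrating the bits outside $A$ removes exactly the terms with $S(y,h)\not\subset A$. Distinct centres of $N'$ use distinct bits, so the density of the marks on $A$, given $N$, is
$$\mathbb E'\prod_{y\in N'}g_A(y,\sigma'(y)),\qquad g_A(y,\kappa)=\sum_{h\in H:\ S(y,h)\subset A}(-1)^{h\cdot(s(y,\sigma)+u_\kappa)}.\tag{5.1}$$
Here $\mathbb E'$ integrates over $(N',\sigma')$. The factor $g_A(y,\cdot)$ equals 1 unless $y$ lies in the bounded set
$$V(A)=\{y:\ S(y,h)\subset A\text{ for some }h\in H\setminus\{0\}\}.$$

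Every cell meets $N$. The inclusion $S(y,h)\subset A$ therefore requires every cell involved to meet $A$, and it is then decided by $N\cap A^{+4r}$. Hence (5.1) depends only on $N\cap A^{+4r}$.

Now let $\rho(A,B)>12r$. We claim that
$$\rho(V(A),V(B))\ge L/(2d)>K'r'.\tag{5.2}$$
Suppose that $S(y,h)\subset A$ and $S(y',h')\subset B$, with $h,h'\neq0$ and $|y-y'|\le L/(2d)$. The sets
$$y+8r\big(T(h)+[0,1)^d\big)\quad\text{and}\quad y'+8r\big(T(h')+[0,1)^d\big)$$
each have volume greater than $0.9L^d$. They lie in two cubes of side $L$ whose union has volume at most $1.5L^d$, so they intersect. Thus the lower corners of some cells $Q(y,x)$ and $Q(y',x')$, with $x\in T(h)$ and $x'\in T(h')$, are within $8r$ of each other. Points of $N$ in these two cells are within $12r$ of each other. This contradiction proves (5.2).

Points in the cells of neighbouring sites of $\Gamma_\ell$ are also within $12r$. Since $T(h)$ is connected, $S(y,h)\subset A\cup B$ implies that $S(y,h)$ lies entirely in $A$ or entirely in $B$. The sets $V(A)$ and $V(B)$ are disjoint, so $g_{A\cup B}=g_Ag_B$.

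The two resulting products over $N'$ are functions of the input on $V(A)$ and on $V(B)$. They are independent by (5.2). Thus (5.1) factorizes, which proves assertion 1.

If $\rho(A,B)>K'r$, then $N\cap A^{+4r}$ and $N\cap B^{+4r}$ are independent, and assertion 2 follows from assertion 1.

Finally, for $h\ne0$, the projection of $T(h)$ on a coordinate axis has more than $0.9\ell$ elements. So $S(y,h)$ has diameter at least $L/2$. Under the hypothesis of assertion 3, $V(A)$ is empty and (5.1) equals 1. ∎

### 5.4 Proof of Theorem 2

*Step 1: the hierarchy.* Take $\mathbb G=\mathbb Z^d$. Let $r_0$ be a sufficiently large power of two, depending only on $d$, and put
$$\ell_j=r_j^{\,j+4d},\qquad k_j=\ell_j^{d-1},\qquad L_j=8r_j\ell_j,\qquad r_{j+1}=L_j/M .$$
Let $N_j$, $j\ge0$, be independent $r_j$-nets from Lemma 2.

Fix $J$ and give $N_J$ independent uniform marks $\sigma_J$. For $j=J-1,\dots,0$, let $(N_j,\sigma_j)$ be the encoding of $(N_{j+1},\sigma_{j+1})$ with parameters $(r_j,\ell_j)$. By Proposition 1 and downward induction, level $j$ is $K'r_j$-dependent.

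On a cube of side $r_J$, the levels $0,\dots,J$ are generated from level $J$ on a cube of side $Cr_J<L_J/2$ and from independent randomness. By assertion 3 of Proposition 1, their joint law on that cube is unchanged if we start from a level higher than $J$. These consistent laws define a stationary family $(N_j,\sigma_j)_{j\ge0}$. Each level is the encoding of the next and satisfies the conclusions of Proposition 1.

*Step 2: the field and its decoder.* Choose a bijection $\iota:E\to\{0,\dots,|E|-1\}$ with $\iota(0)=0$. Starting at each $z\in N_0$, write a run of $\iota(\sigma_0(z))$ ones in the first coordinate direction, and write zeros elsewhere. The runs are separated once $r_0>|E|$. Then flip every bit independently with probability $\varepsilon$.

The resulting field $X$ is stationary and finitely dependent, and its one-site conditional probabilities lie in $[\varepsilon,1-\varepsilon]$.

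Put $\hat\sigma_0(z)=\kappa$ if a maximal run of ones of length $\iota(\kappa)\ge1$ starts at $z$ in $X$, and $\hat\sigma_0(z)=0$ otherwise. Recursively, with $s$ and $U_\kappa$ defined from $(r_j,\ell_j)$, put
$$\hat\sigma_{j+1}(y)=\begin{cases}\kappa&\text{if }\operatorname{dist}(s(y,\hat\sigma_j),U_\kappa)\le\gamma k_j,\\0&\text{if there is no such }\kappa.\end{cases}$$

The value $\hat\sigma_j(z)$ depends only on $X$ within distance $Cr_j$ of $z$. In turn, $X$ is generated by a rule of radius $Cr_j$ from $(N_j,\sigma_j)$, the independent nets $N_0,\dots,N_{j-1}$ and i.i.d. variables. Consequently, the field of errors $\mathbb 1(\hat\sigma_j(z)\ne\sigma_j(z))$ is stationary and $Cr_j$-dependent. Let $f_j$ be its mean.

*Step 3: the errors are rare.* We prove by induction that $f_j\le\ell_j^{-2}$. This holds for $j=0$ if $\varepsilon$ is small, since $f_0\le(|E|+1)\varepsilon$.

Assume it for $j$, and omit the index $j$ from $r,\ell,k$. Let $\Omega_j(y)$ be the event that both of the following hold:

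(i) $\operatorname{dist}(s(y,\hat\sigma_j),s(y,\sigma_j))\le\gamma k$;

(ii) if $y\notin N_{j+1}$, then $\operatorname{dist}(s(y,\sigma_j),U_\kappa)>3\gamma k$ for every $\kappa\in E$.

On $\Omega_j(y)$ we have $\hat\sigma_{j+1}(y)=\sigma_{j+1}(y)$. We claim that
$$\mathbb P(\Omega_j(y)^c)\le\exp(-\sqrt{\ell}).\tag{5.3}$$

For (i), let $B$ be the number of cells of $y$ that contain an error. Since $r^d\le\ell^{1/4}$,
$$\mathbb EB\le\ell^d(5r)^df_j\le Ck\ell^{-3/4}.$$
The cells can be divided into $C_1=C_1(d)$ classes, within each of which the error indicators are independent. Hölder's inequality gives $\mathbb Ee^{B/C_1}\le e^{2\mathbb EB}$. Failure of (i) requires $B>\gamma k/(db)$, and so has probability at most $e^{-ck}$.

For (ii), condition on $(N_{j+1},\sigma_{j+1})$ with $y\notin N_{j+1}$. Call a wire of $y$ *free* if it uses a bit, at a point of $N_j$, that no centre in $N_{j+1}$ uses. By (3.1) and separation, at most one centre $y^*\in N_{j+1}$ is close enough to share bits with $y$. If there is none, all wires are free. Otherwise there are two cases.

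- Suppose that $y-y^*\in8r\mathbb Z^d$. This vector is nonzero, and each wire contains a full line in every direction. So each wire of $y$ has a cell disjoint from all cells of $y^*$. That cell meets $N_j$, and the wire is free.

- Suppose that some coordinate of $y-y^*$ is not a multiple of $8r$. Then every cell of $y$ contains a site outside all cells of $y^*$. Along one line of a wire we can choose $c\ell$ such sites at mutual distance greater than $Kr$. They belong to $N_j$ independently, each with probability at least $(5r)^{-d}$. The wire is therefore free except with probability $\exp(-c\ell^{3/4})$.

If all wires are free, each coordinate of $s(y,\sigma_j)$ contains its own unconstrained bit. The vector $s(y,\sigma_j)$ is then conditionally uniform. By (3.2), condition (ii) fails with probability at most
$$k\exp(-c\ell^{3/4})+|E|2^{-k/8}.$$
This proves (5.3) when $r_0$ is large.

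Finally, $r_{j+1}\le\ell_j^2$ and $j+1+4d\le\log_2\ell_j$. Hence $\ell_{j+1}^2\le\exp(C\log^2\ell_j)$, and (5.3) gives $f_{j+1}\le\ell_{j+1}^{-2}$.

*Step 4: the statistic.* Let $\Theta_j=\{0,\dots,4r_{j+1}\}^d$ and
$$D_j(X)=\min_{y\in\Theta_j}\operatorname{dist}(s(y,\hat\sigma_j),U_0).$$
The cube $\Theta_j$ contains between 1 and $5^d$ points of $N_{j+1}$. Their marks are independent and uniform, by Proposition 1. The event that one of these marks is 0 thus has probability in $[c,1-c]$.

By (5.3), all the events $\Omega_j(y)$, $y\in\Theta_j$, hold together with probability tending to 1. In that case $D_j\le\gamma k_j$ if one of the marks is 0, and $D_j>2\gamma k_j$ otherwise. For large $j$ we obtain
$$\mathbb P(D_j\le\gamma k_j)\ge c,\qquad\mathbb P(D_j>2\gamma k_j)\ge c.\tag{5.4}$$

Modifying $X$ on a cube of side $w\ge r_j$ modifies $\hat\sigma_j$ only on a cube of side $Cw$. By Lemma 1, for each centre $y$ this cube meets the cells of at most $C(w/r_j)^{d-1}$ wires. Therefore
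$$\text{such a modification changes }D_j\text{ by at most }C(w/r_j)^{d-1}.\tag{5.5}$$

In particular, $D_j/C$ is 1-Lipschitz. It depends only on a cube of side $n_j=2L_j$, and $\log\ell_j/\log n_j\to1$. By (5.4),
$$v_X(n_j)\ge ck_j^2=n_j^{2d-2-o(1)}.$$
Theorem 3, whose proof below is independent of this one, gives the matching upper bound on the exponent.

If $X$ is $m$-dependent, summing translates of a function over separated cubes gives
$$v_X(n)\ge\lfloor n/(n_j+m)\rfloor^d\,v_X(n_j).$$
Since $2d-2>d$, it follows that $v_X(n)/n^d\to\infty$. ∎

### 5.5 Proof of Corollary 1

Fix $0<\eta<1$, let $j$ be large, and put $w=\lceil\eta L_j\rceil$. Let $X'_i=X_i\mathbb 1(R_i\le w)$, where $R_i$ is the coding radius at $i$. Since $D_j/C$ is 1-Lipschitz,
$$\mathbb E|D_j(X)-D_j(X')|\le CL_j^d\,\mathbb P(R>w).$$

Group the variables $W_i$ in cubes of side $w$. At most $C\eta^{-d}$ groups affect $D_j(X')$. By (5.5), each changes it by at most $Ck_j\eta^{d-1}$. So (A3) gives
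$$\operatorname{Var}D_j(X')\le Ck_j^2\eta^{d-2}.$$

By (5.4), $\mathbb E|D_j(X)-a|\ge ck_j$ for every constant $a$. Taking $a=\mathbb ED_j(X')$ yields
$$ck_j\le CL_j^d\,\mathbb P(R>w)+Ck_j\eta^{(d-2)/2}.$$
For a sufficiently small fixed $\eta$, we conclude that
$$\mathbb P(R>\eta L_j)\ge ck_jL_j^{-d}=L_j^{-1-o(1)}.$$
Thus $\mathbb ER^p=\infty$ for every $p>1$. ∎

### 5.6 Proof of Theorem 3

For a bounded variable $Y$, let $\|Y\|_*$ be the least $t\geq0$ such that $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2t^2/2}$ for all real $\lambda$. Hölder's inequality shows that this is a seminorm, and Hoeffding's lemma gives $\|Y\|_*\le\|Y\|_\infty$.

Choose nondecreasing positive integers $w_j$ with $2^{2jd}\varphi(w_j)\le1$. An $m$-dependent field satisfies (4.1) with $\varphi(w)=\mathbb 1(w\le m)$, and we take $w_j=\lfloor m\rfloor+1$. In the exponential case we take $w_j=C(d,\varphi)(j+1)$.

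Let $t_j$ be the least constant with the following property. If $A$ lies in a cube of side $2^j$ and $B$ is finite with $\rho(A,B)\ge w_j$, then almost surely, under the conditional law given $X_B$, every 1-Lipschitz function of $X_A$ has seminorm at most $t_j$. We allow $B=\emptyset$. Clearly $t_0\le1$.

Take $A$, $B$ and $F$ as in the definition of $t_{j+1}$. Divide the cube into $2^d$ cubes of side $2^j$, and remove from each its last $w_j$ layers in every direction. The remaining parts $A_1,\dots,A_{2^d}$ of $A$ are at distance at least $w_j$ from each other and from $B$. Freeze the removed coordinates at arbitrary values. This gives a 1-Lipschitz function $F'$ with
$$|F-F'|\le Cw_j2^{j(d-1)}.$$

Let $F_u$ be obtained by integrating the blocks $A_{u+1},\dots,A_{2^d}$ of $F'$ against the product of their unconditional laws. Each $F_u$ is 1-Lipschitz, and $F_0$ is constant. With $\mathcal F_u=\sigma(X_B,X_{A_1},\dots,X_{A_u})$, write
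$$F'-F_0=\sum_{u=1}^{2^d}\big(F_u-\mathbb E[F_u\mid\mathcal F_{u-1}]\big)+\sum_{u=1}^{2^d}\big(\mathbb E[F_u\mid\mathcal F_{u-1}]-F_{u-1}\big).$$
By successive conditioning, the first sum has conditional seminorm at most $2^{d/2}t_j$. By (4.1), each term of the second sum is bounded by $|A_u|^2\varphi(w_j)\le1$. Hence
$$t_{j+1}\le2^{d/2}t_j+Cw_j2^{j(d-1)},$$
and therefore
$$t_J\le Cw_J2^{Jd/2}\sum_{j=0}^J2^{j(d/2-1)}.$$
With $J=\lceil\log_2n\rceil$, the right side is at most $Cw_Ja_n$. Chernoff's bound completes the proof. ∎

### 5.7 Proof of Theorem 1

*Step 1: the process.* Take $\mathbb G=\mathbb R^d$ and $r=1$, and let $N$ be a net from Lemma 2.

For each large power of two $\ell$, take an independent Poisson process $\Pi_\ell$ of intensity $L^{-d}$, where $L=8\ell$. Delete every point that has another point within distance $r'=L/M$, and give the remaining points the mark 0. This marked set is stationary, $r'$-separated and $2r'$-dependent. Let $\sigma^\ell$ be its encoding on $N$, the encodings being independent given $N$. Also give each $z\in N$ an independent uniform label $\theta(z)\in[0,1]$.

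By assertion 1 of Proposition 1, the net carrying all these marks and labels is $K'$-dependent. Fix a Borel injection from $[0,1]\times E^{\mathbb N}$ into $[1/8,1/4]$, and let $\lambda(z)$ be the image of $(\theta(z),(\sigma^\ell(z))_\ell)$. With $e_1$ the first basis vector, define
$$\mathbf X=\bigcup_{z\in N}\{z,\ z+\lambda(z)e_1\}.$$

This process is stationary, finitely dependent and $1/8$-separated. Two of its points are within distance $1/4$ exactly when they form one of the displayed pairs. So the net and its marks can be read from $\mathbf X$. Almost surely, all pairs have distinct lengths.

Every pattern $X_i$ contains a pair whose first point is within distance 2 of its centre. It follows that the $X_i$ are almost surely distinct and that $P$ has no atoms.

*Step 2: two events.* Given a large $n$, choose $\ell$ with $4L\le n<8L$.

Let $G$ be the event that $\Pi_\ell$ has exactly one point in $[0,3L]^d$ and that this point lies in $[L,2L]^d$. Then $\mathbb P(G)=e^{-3^d}$. On $G$ this point $y$ is not deleted, so $s(y,\sigma^\ell)\in U_0$.

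Let $G'$ be the event that
$$\operatorname{dist}(s(y,\sigma^\ell),U_0)>3\gamma k\qquad\text{for every }y\in[L,2L]^d .$$
With probability $e^{-3^d}$, the process $\Pi_\ell$ has no point in $[0,3L]^d$. Given this event and $N$, the marks $\sigma^\ell$ in $[L,3L)^d$ are independent and uniform.

As $y$ varies in $[L,2L]^d$, each of its coordinates passes through at most $CL^{d+1}$ values at which a point of $N$ can enter or leave a cell. There are thus at most $CL^{d(d+1)}$ assignments of points to cells. By (3.2) and a union bound, $\mathbb P(G')\ge e^{-3^d}/2$ for large $n$.

*Step 3: the class.* Identify patterns with points of $[0,1]$ by a Borel injection. By inner regularity, there is a compact set $\mathcal G\subset[0,1]^{\Gamma_n}$, of probability at least $\mathbb P(G)/2$, that consists of values taken by $(X_i)_{i\in\Gamma_n}$ on $G$. For $\omega\in\mathcal G$, let $A_\omega=\{\omega_j:j\in\Gamma_n\}$, and put
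$$Z=\max_{\omega\in\mathcal G}\sum_{i\in\Gamma_n}\mathbb 1(X_i\in A_\omega).$$
Then $Z=n^d$ with probability at least $\mathbb P(G)/2$. We claim that, almost surely on $G'$,
$$Z\le n^d-3\gamma k/(db).\tag{5.6}$$

Fix $\omega\in\mathcal G$, an outcome in $G$ that produces it, and the centre $y$ of that outcome. Suppose that the sum for $\omega$ equals $n^d-t$. Call $j\in\Gamma_n$ *matched* if $\omega_j=X_i$ for some $i\in\Gamma_n$, and call $i-j$ its *shift*. Since the $X_i$ are distinct, the shift is unique and at most $t$ indices are unmatched.

Neighbouring matched indices have the same shift. Indeed, their patterns contain a common pair of the configuration that produces $\omega$. The two shifted copies of this pair belong to $\mathbf X$ and have the same length, so they coincide.

Map $x\in\Gamma_\ell$ to
$$j(x)=\lfloor y\rfloor+8x+(2,\dots,2)\in\Gamma_n.$$
The pattern at $j(x)$ determines the net and its marks in $Q(y,x)$. Extend the image of each line in the list of $T_a$ to a full line of $\Gamma_n$, and let $\widetilde T_a$ be the union of these lines. This set is connected and meets every face of $\Gamma_n$. Each site lies in at most $db$ of the sets $\widetilde T_a$.

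Hence, for all but $db\,t$ values of $a$, every index in $\widetilde T_a$ is matched. The shift is then constant on $\widetilde T_a$. It must be zero, because no other translate of $\widetilde T_a$ fits in $\Gamma_n$. For these $a$, the parity $s_a(y,\sigma^\ell)$ is the same for $\mathbf X$ as for $\omega$.

The parity vector of $\omega$ lies in $U_0$. On $G'$ we therefore have $db\,t>3\gamma k$, which proves (5.6).

*Step 4: reduction to a finite class.* Partition $[0,1]$ into dyadic intervals of length $2^{-q}$. Replace each $A_\omega$ by the union of the intervals that meet it. This gives a finite class $\mathcal A^{(q)}$, with a corresponding maximum $Z^{(q)}$.

By compactness of $\mathcal G$, the integers $Z^{(q)}$ decrease to $Z$ pointwise. Since $P$ has no atoms and $|A_\omega|\le n^d$, we also have $\max_{A\in\mathcal A^{(q)}}P(A)\to0$.

Choose $q$ so large that this last maximum is at most $n^{-d}$ and $\mathbb P(Z^{(q)}\ne Z)\le\mathbb P(G')/2$. Put $\mathcal A_n=\mathcal A^{(q)}$. Then $|Z_n(\mathcal A_n)-Z^{(q)}|\le1$. Since $k\ge cn^{d-1}$, both inequalities of the theorem follow. ∎

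## 6 Appendix

We have used the following published results.

**(A1)** (Gallager [12].) There are constants $\delta>0$ and $w_0$ such that, for every large $k$, there is a binary linear code of length $k$, dimension at least $k/4$ and minimum distance at least $\delta k$. It is defined by parity checks that each involve at most $w_0$ coordinates, and each coordinate occurs in at most $w_0$ checks. One may take a $(3,6)$-regular code and append at most five coordinates constrained to be zero.

**(A2)** (Holroyd and Liggett [13].) There is a stationary 1-dependent random colouring of $\mathbb Z$ with four colours in which neighbouring sites always have different colours.

**(A3)** (Efron–Stein; see [6, Corollary 3.2].) If a function of independent variables changes by at most $c_i$ when the $i$-th variable is changed, then its variance is at most $\frac14\sum_ic_i^2$.
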